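# When Can Fixed Basis Functions Replace Variable Centers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a radial basis function network with variable centers can be simulated by a linearly weighted network, whose fixed basis functions may be chosen arbitrarily. Let the radial function be $h(r^2)$, with $h$ continuous on $[0,\infty)$ and real analytic on $(0,\infty)$, and let the input dimension be at least 11. Simulation of networks with $p\ge4$ centers is possible if and only if $h$ is algebraic with only one real branch over the positive axis. In that case polynomial discriminant functions suffice. The number of basis functions required is bounded in $p$ if $h$ is a polynomial, polynomial in $p$ for other rational $h$, and exponential in $p$ otherwise. In particular, no finite number suffices for four linear, cubic, thin plate spline, standard multiquadric or Gaussian units.

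## 1. Fixed basis functions and variable centers

This article compares two kinds of two-class pattern classifier on $\mathbf R^n$. Let $\rho(z)=1$ for $z\ge0$ and $\rho(z)=0$ otherwise. A *linearly weighted neural network* (LWNN) computes

$$\rho\big(w_0+w_1\psi_1(x)+\cdots+w_N\psi_N(x)\big),\tag{1}$$

where the functions $\psi_i$ are fixed and only the weights adapt. If the $\psi_i$ are the monomials of degree at most $k$, it is a *polynomial discriminant function* (PDF) of order at most $k$. A *radial basis function network* (RBFN) computes

$$\rho\Big(\sum_{i=1}^p\lambda_i\phi(\|x-y_i\|)\Big).\tag{2}$$

We write $\mathcal R(\phi,n,p)$ for the class obtained when both the weights $\lambda_i$ and the centers $y_i$ vary.

Anthony and Holden [3] analyzed generalization in PDFs and in RBFNs with fixed centers by treating both as LWNNs. With variable centers, they could bound the Vapnik-Chervonenkis (VC) dimension from above only in simple cases such as $\phi(r)=r^{2k}$, where the network is a PDF. They left the other basis functions open.

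Their example raises a structural question. For which $\phi$ can variable centers be exchanged for a larger collection of fixed basis functions, and how large must it be? We answer this for analytic $\phi$ and $n\ge11$. Nothing is assumed about the $\psi_i$: they may be discontinuous, and may even depend on the inputs to be classified.

## 2. Dimension complexity and the theory of generalization

### 2.1 Dimension complexity

**Definition 1.** *The* dimension complexity $\operatorname{dc}(\mathcal F)$, *or* sign-rank, *of a class of classifiers is the least $d$ with the following property. For every finite set of inputs there are vectors $u(x),v(f)\in\mathbf R^d$ such that $\langle u(x),v(f)\rangle$ is positive when $f(x)=1$ and negative when $f(x)=0$. It is infinite if there is no such $d$.*

If, on each finite set, some LWNN with $N$ basis functions induces all the dichotomies of $\mathcal F$, then $\operatorname{dc}(\mathcal F)\le N+1$. Conversely, $\operatorname{dc}(\mathcal F)$ basis functions suffice. This is our meaning of simulation. The connection with generalization is the following result.

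**Lemma 2 (Dudley [7]).** *Thresholding a $d$-dimensional vector space of real functions at zero gives a class of VC dimension $d$.*

Thus dimension complexity is an upper bound on VC dimension.

### 2.2 Earlier work

For Gaussian networks with variable centers, Karpinski and Macintyre [11] give polynomial upper bounds on the VC dimension, and Schmitt [17] gives superlinear lower bounds. These do not decide our question, because classes of bounded VC dimension can have arbitrarily large sign-rank [2, 5].

Sign-rank goes back to Paturi and Simon [16], and Forster [8] gave the first strong explicit lower bounds. The closest result we know in the literature is that of Bun and Juvekar [6], who obtain sign-rank exponential in the dimension for intersections of two halfspaces. Three Gaussians can imitate such an intersection on a finite set, so this yields a bound exponential in $n$. It does not yield infinite sign-rank in a fixed dimension.

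Indeed, Hatami et al. [9] show that the three classical lower bound methods give only constant bounds in the presence of large monochromatic rectangles. Classes defined by a fixed formula in real exponentiation have such rectangles (see Basu [4]), and this includes all those in Table 1.

### 2.3 The classification

Throughout, $\phi(r)=h(r^2)$, where $h$ is continuous on $[0,\infty)$ and real analytic on $(0,\infty)$.

**Definition 3.** *The function $h$ is* algebraic of degree $e$ *if $\Gamma(\zeta,h(\zeta))=0$ for an irreducible real polynomial $\Gamma(\zeta,Z)$ of degree $e$ in $Z$. It has* one real branch *if, for all but finitely many $\zeta>0$, the only real root of $\Gamma(\zeta,\cdot)$ is $h(\zeta)$.*

**Theorem 4.** *Let $h$ be as above, let $n\ge11$ and $p\ge4$, and put $d(p)=\operatorname{dc}(\mathcal R(\phi,n,p))$. With $C$ depending only on $h$ and $n$:*

1. *If $h$ is a polynomial, then $d(p)\le C$.*
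2. *If $h$ is rational but not a polynomial, then $p\le d(p)\le Cp^n$.*
3. *If $h$ is algebraic of degree $e>1$ with one real branch, then $e^{\lfloor p/2\rfloor-1}<d(p)\le C(pe^p)^n$.*
4. *In every other case, $d(p)=\infty$.*

*The upper bounds hold for all $n$ and are obtained with PDFs. If $h$ is not algebraic, then $d(p)=\infty$ already for $n\ge7$ and $p\ge3$.*

| Basis function | Dimension complexity |
|---|---|
| Linear, $r$; cubic, $r^3$ | Infinite |
| Thin plate spline, $r^2\ln r$ | Infinite |
| Gaussian, $\exp(-r^2/c^2)$ | Infinite |
| $(r^2+c^2)^\beta$, $\beta$ irrational or with even denominator | Infinite |
| $(r^2+c^2)^\beta$, $\beta$ with odd denominator greater than 1 | Finite, exponential in $p$ |
| $(r^2+c^2)^\beta$, $\beta$ a negative integer | Finite, polynomial in $p$ |

Table 1: Theorem 4 for the basis functions considered in [3], with $n\ge11$ and $p\ge4$. Fractions are in lowest terms.

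Section 3 proves the upper bounds. Section 4 extracts algebraic relations from arbitrary basis functions, and section 5 uses them to prove the lower bounds.

## 3. Polynomial discriminant functions

The upper bounds come from multiplying by conjugates, a classical device used for sums of radicals in [1].

**Proposition 5.** *Suppose that $h$ is algebraic of degree $e$ with one real branch, and that $\Gamma$ has degree $\delta$ in $\zeta$. On any finite set, every dichotomy of $\mathcal R(\phi,n,p)$ is induced by a PDF of order at most $4\delta(p+1)e^p$.*

**Proof.** We may assume $h\not\equiv0$, so that $h$ has constant sign near infinity. Adding a distant center with a small weight makes the sum in (2) nonzero on the set without changing the dichotomy. Put $\zeta_i=\|x-y_i\|^2$. After a small perturbation of the centers, at every input each $\Gamma(\zeta_i,\cdot)$ has $e$ distinct roots $h_1(\zeta_i),\dots,h_e(\zeta_i)$, of which only $h_1=h$ is real. Let $c(\zeta)$ be the leading coefficient of $\Gamma$, and form

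$$\prod_{i=1}^{p+1}c(\zeta_i)^{2e^p}\prod_{j\in\{1,\dots,e\}^{p+1}}\ \sum_{i=1}^{p+1}\lambda_ih_{j_i}(\zeta_i).\tag{3}$$

The second product is symmetric in each set of roots and has degree $e^p$ in each root. Hence (3) is a polynomial of degree at most $2\delta e^p$ in each $\zeta_i$.

The factor $j=(1,\dots,1)$ is the network's sum. The others occur in conjugate pairs, and are nonzero on the set after a small perturbation of the weights. So (3) has the required signs. ∎

## 4. Arbitrary basis functions

### 4.1 Further notation

Let $m\in\{1,2\}$ and $q=m+1$. Consider inputs $x=(s,z_1,z_2,t)$ and parameters $\theta=(y,a,c_1,c_2,b)$. Here $s,z_1,z_2\in\mathbf R^q$ and $t,b\in\mathbf R^m$, while $a,c_1,c_2$ are $m\times q$ matrices and $y$ lies in a Euclidean space. Each variable ranges over a bounded open ball. The balls for $s$ and $y$ are called $S$ and $Y$. Put

$$\ell=t-as-c_1z_1-c_2z_2-b-F(s,y).\tag{4}$$

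We study two *model families* $f(x,\theta)=G(\ell,s,y)$, with $F$ and $\kappa$ bounded and continuous:

- **Type I:** $m=1$ and $G=\ell$.
- **Type II:** $m=2$, $F=0$ and $G=\ell_1-\kappa(s,y)\ell_2$.

A family is *$d$-representable* if all finite sets of inputs and parameters admit vectors in $\mathbf R^d$ whose inner products have the sign of $f$ wherever $f\ne0$.

A *flag* is a pair $(x,\theta)$ with $\ell=0$. Flags carry Lebesgue measure in all the variables except $t$. We take the ball for $t$ large enough that they have positive measure.

We shall eliminate $z_1,z_2,c_1,c_2$. A *window* in the remaining variables is a pair of sets $S_1\times T$ and $\Lambda\times T'$ such that:

- $S_1$ is a measurable set of values of $s$, and $\Lambda$ is a measurable set of values of $(y,a)$;
- $T$ and $T'$ are open balls in $\mathbf R^m$;
- the flags $t=as+b+F(s,y)$ joining the two sets have positive measure.

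Suppose that, for almost every $s$, some measurable local condition holds on a dense open set of $t$. Considering the countably many rational balls gives a subwindow on which it holds throughout. The same applies to $(y,a)$ and $b$. We use this to make ranks of continuous matrices constant.

The following is the standard Fourier estimate behind projection theorems (see Mattila [14]). Write $H^\sigma$ for the Sobolev space on $\mathbf R^m$.

**Lemma 6.** *Let $z\in\mathbf R^q$ and $a\in\mathbf R^{m\times q}$ range over bounded sets. The operators*

$$g\mapsto\int g(z,t+az)\,dz,\qquad g\mapsto\int g(a,t-az)\,da$$

*are bounded from $L^2(H^\sigma)$ to $L^2(H^{\sigma+q/2})$.*

**Proof.** Take Fourier transforms in $t$. At frequency $\xi$ the operators have kernels $\exp(\pm i\xi\cdot az)$ and are mutually adjoint. Their norms are uniformly bounded. For $|\xi|\ge1$, the image of $da$ under $a\mapsto a^T\xi$ has density $O(|\xi|^{-q})$, so Plancherel's theorem bounds the norms by $O(|\xi|^{-q/2})$. ∎

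Since $q/2>m/2$, for $\sigma\ge q/2$ the space $H^\sigma_{\rm loc}$ consists of continuous functions and is preserved by composition with smooth maps.

### 4.2 From finite sets to measurable basis functions

Representations of larger and larger finite sets may degenerate, with most inner products tending to zero. We show that this can be avoided by minimizing the rank.

**Proposition 7.** *If a model family is $d_0$-representable, there are $d\le d_0$, a window, and measurable maps $u(s,t),v(y,a,b)$ into $\mathbf R^d$, with $u$ continuous in $t$, such that*

$$\operatorname{sgn}\langle u,v\rangle=\operatorname{sgn}G(t-as-b-F(s,y),s,y)\ne0\tag{5}$$

*for almost every pair in the window.*

**Proof.** Let $K$ be a countably saturated nonstandard extension of $\mathbf R$. Take hyperfinite grids of inputs and parameters, with their Loeb probability measures [13]. The standard part map $\operatorname{st}$ carries these to normalized Lebesgue measures. We use Keisler's Fubini theorem [12] on their product.

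For a Loeb set $A$, let $\alpha_A=\mathbf E[1_A\mid\operatorname{st}]$, extended by zero outside the domain. Call $A$ and $B$ *linked* if the flags with $\alpha_A(x)\alpha_B(\theta)>0$ have positive measure.

*Step 1: a minimal solution.* A *solution of rank $d$* is a linked pair $A,B$ together with internal maps $\tilde u,\tilde v$ into $K^d$ such that $M=\langle\tilde u,\tilde v\rangle$ has the sign of $f\circ\operatorname{st}$ almost everywhere on $A\times B$. Transfer gives a solution of rank $d_0$. Fix a solution of least rank $d$, with unit vectors. We may change basis by replacing $\tilde v$ and $\tilde u$ by the normalizations of $g\tilde v$ and $g^{-T}\tilde u$.

Consider the flags joining $\{\alpha_A>0\}$ and $\{\alpha_B>0\}$, and discard elements lying on only a null set of them. Call a pair of measurable subsets *closed* if almost every such flag has either both or neither of its members in the pair.

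The $\sigma$-algebra of closed pairs has an atom. To see this, measure pairs of inputs by choosing two flags with a common parameter. This gives a nonzero finite measure. It is absolutely continuous, since varying $(a,b)$ moves the two values of $t$ independently when the values of $s$ differ. For any finite partition into closed pairs $(A_i,B_i)$, it is concentrated on $\bigcup_i A_i\times A_i$. If there were no atom, this union could have arbitrarily small Lebesgue measure, which is impossible.

Restrict $A$ and $B$ to the parts above an atom.

*Step 2: spreading.* For $0<\omega\in K$, call a set of parameters *$\omega$-spread* if, for each unit $w\in K^d$, we have $|\langle w,\tilde v\rangle|\ge\omega$ almost everywhere on it. Define this for inputs using $\tilde u$. We claim that, in any basis,

$$\text{if a non-null subset of $A$ or $B$ is $\omega$-spread, then so are $A$ and $B$.}\tag{6}$$

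Let $B'$ be $\omega$-spread. Suppose that $|\langle w,\tilde u\rangle|<\omega$ on a set $A'\subseteq A$ linked to $B'$. Projecting $\tilde u$ onto $w^\perp$ changes $M$ by less than $\omega$, whereas $|M|\ge\omega$ almost everywhere on $A'\times B'$. This gives a solution of rank $d-1$, a contradiction.

Hence the part of $A$ above the inputs joined to $\{\alpha_{B'}>0\}$ by a non-null set of flags is $\omega$-spread. Repeat this, alternating sides. The union of the resulting sets lies above a closed pair, which must be the whole atom. This proves (6).

*Step 3: three alternatives.* Fix an internal $B_0\subseteq B$ of positive measure. For $j\ge3$, let $\omega_j$ be the least $\omega$ for which some unit $w$ satisfies $|\langle w,\tilde v\rangle|\le\omega$ on at least a fraction $1/j$ of $B_0$. These numbers are nonincreasing, and they are positive by minimality of $d$. In the spirit of Forster's normalization [8], choose the basis so that $\omega_3$ is at least half its supremum over all bases. Note that

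$$\text{for each input, $|M|<\omega_j$ on less than a fraction $1/j$ of $B_0$.}\tag{7}$$

With all indices standard, one of the following holds:

- (a) no $\omega_j$ is infinitesimal;
- (b) some $\delta=\omega_j$ is infinitesimal, and $\omega_i>\delta^2$ for all $i$;
- (c) some $\omega_j$ is infinitesimal, and for every $j$ there is $i$ with $\omega_i\le\omega_j^2$.

*Step 4: alternative (b) is impossible.* Here $B_0$ is $\delta^2$-spread. Consider matrices $g$ and non-null sets $B'\subseteq B_0$ with $|g\tilde v|\le1$ on $B'$, starting with the identity and $B_0$. Spreading gives $\|g\|\le\delta^{-2}$, so $|\det g|\le\delta^{-2d}$.

If $B'$ is not $\delta^{1/4}$-spread in the basis $g$, then $|\langle w,g\tilde v\rangle|<\delta^{1/4}$ on a non-null subset, for some unit $w$. Pass to that subset, stretch by $\delta^{-1/4}$ along $w$, and divide by 2. The condition $|g\tilde v|\le1$ is preserved, and the determinant grows by a factor greater than $\delta^{-1/5}$. So this process stops within $10d$ steps. By (6), all of $B$ is $\delta^{1/4}$-spread in the final basis. Our choice of the original basis then gives $\omega_3\ge\delta^{1/4}/2$.

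Rescale so that $\|g\|=1$, and put $v'=g\tilde v/|g\tilde v|$. On a non-null set we have both

$$|g\tilde v|\ge\omega_3,\qquad |g\tilde v|^{-1}=|g^{-1}v'|\ge\|g^{-1}\|\delta^{1/4}.$$

Thus $\|g^{-1}\|\le2\delta^{-1/2}$. For every unit $w$, almost everywhere,

$$|\langle w,\tilde v\rangle|=|g\tilde v|\,|\langle g^{-T}w,v'\rangle|\ge\tfrac12\delta^{3/4}>\delta.$$

This contradicts $\delta=\omega_j$.

*Step 5: cells under alternative (c).* Call a number *moderate* if it is at least some $\omega_j$. Products of moderate numbers are moderate. By (6), no non-null subset of $A$ or $B$ is $\omega$-spread for a moderate $\omega$.

Inside any non-null subset of $A$, choose the largest $r$ for which there are a non-null $A_1$ and a moderate $\omega_*\le1$ with this property: for each subspace of dimension $r-1$, the vector $\tilde u$ is at distance at least $\omega_*$ from it almost everywhere on $A_1$. Then $1\le r<d$.

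By maximality and exhaustion, for each large $i$ the set $A_1$ is, up to a null set, a countable disjoint union of non-null *cells of level $i$*. On each cell $C$, the vector $\tilde u$ is within $\omega_i\le\omega_*/2$ of an $r$-dimensional subspace $L_C$. We take successive partitions to be nested.

Choose $A_1$ linked to $B_0$. In the same way construct $B_1\subseteq B_0$, linked to $A_1$, with its own dimension and cells. Decrease $\omega_*$ so that it serves both sides.

Write $P_C$ for orthogonal projection onto $L_C$. Applying the defining property to $L_C\cap w^\perp$ gives, for each unit $w$,

$$|\langle\tilde u,w\rangle|\ge\tfrac12\omega_*|P_Cw|-\omega_i\quad\text{almost everywhere on }C.\tag{8}$$

The same holds for $\tilde v$. If $C'$ is a subcell of $C$, taking $w\perp L_{C'}$ shows that

$$\|P_C-P_{C'}\|\le4\omega_i/\omega_*.\tag{9}$$

If $C\subseteq A_1$ and $D\subseteq B_1$ are linked cells of level $i$, then

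$$\|P_CP_D\|\le12\omega_i/\omega_*^2.\tag{10}$$

Indeed, (8) on $D$ gives $|P_C\tilde v|\ge\frac12\omega_*\|P_CP_D\|-\omega_i$. If (10) failed, (8) on $C$ would give $|M|>\omega_i$ almost everywhere on $C\times D$. Replacing $\tilde u$ by $P_C\tilde u$ would then give a solution of rank $r<d$.

*Step 6: alternative (c) is impossible.* Put $\pi=(s,z_2,y,a,c_1)$. For sets $C$ of inputs and $D$ of parameters, define

$$\begin{aligned}\gamma_C(\tau)&=\int\alpha_C(s,z_1,z_2,\tau+c_1z_1)\,dz_1,\\ \gamma_D(\tau)&=\int\alpha_D(y,a,c_1,c_2,\tau-as-F(s,y)-c_2z_2)\,dc_2.\end{aligned}\tag{11}$$

The sets are linked exactly when $\iint\gamma_C\gamma_D\,d\tau\,d\pi>0$.

By Lemma 6, for almost every $\pi$ these functions are continuous for all our countably many sets. They also add over each of our partitions at *every* $\tau$, because convergence in $L^2(H^{q/2})$ gives uniform convergence along a subsequence for almost every $\pi$.

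Say that a cell is *present* at $\tau$ if its function (11) is positive there. For almost every $\pi$, presence is an open condition, a present cell has a present subcell at each later level, and cells from opposite sides present at the same point are linked. For a non-null set of $\pi$, the open set $O=\{\gamma_{A_1}\gamma_{B_1}>0\}$ is nonempty. Fix such a $\pi$. We write $\lesssim$ for inequality up to a standard real factor.

Let $k\ge1$ be largest such that, at some point of $O$ and some level $i_1$, the subspaces of the present input cells contain unit vectors $w_1,\dots,w_k$ for which

$$\Delta=|w_1\wedge\cdots\wedge w_k|$$

is infinitely larger than $\omega_{i_1}/\omega_*$. The cells concerned remain present on a ball $T\subseteq O$.

Let $i\ge i_1$ and $\tau\in T$. By (9), subcells of level $i$ present at $\tau$ supply $k$ unit vectors whose wedge has length at least $\Delta/2$. Call their span $W_\tau$. These subcells are also present at all $\tau'$ near $\tau$. By maximality of $k$, every unit vector supplied by an input cell of level $i$ present at $\tau'$ is at distance $\lesssim\omega_i/(\omega_*\Delta)$ from $W_\tau$. Consequently

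$$\|P_{W_\tau}-P_{W_{\tau'}}\|\lesssim\omega_i/(\omega_*\Delta^2).\tag{12}$$

Relation (12) is an equivalence relation on $T$ with open classes. Since $T$ is connected, it holds for all $\tau,\tau'\in T$.

Repeat the argument for the parameter cells inside $T$, obtaining a smaller ball, still called $T$, a number $\Delta'$ and spaces $W'_\tau$. Put $\eta=(\omega_*\Delta\Delta')^2$, a moderate number independent of $i$. Applying (10) to the two bases at one point gives $\|P_{W_\tau}P_{W'_\tau}\|\lesssim\omega_i/\eta$. By (12), it follows that $|M|\lesssim\omega_i/\eta$ on $C\times D$ whenever the cells $C,D$ of level $i$ are each present *somewhere* in $T$. For large $i$, this implies $|M|\le\sqrt{\omega_i}$.

Let $\mathcal C_i$ consist of all pairs of cells of level $i$ on which $|M|\le\sqrt{\omega_i}$. Their total measure is a fixed multiple of

$$\int\sum_{(C,D)\in\mathcal C_i}\|\gamma_C\|_1\|\gamma_D\|_1\,d\pi.$$

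For each $\pi$ just considered, the integrand is eventually at least $\int_T\gamma_{A_1}\int_T\gamma_{B_1}>0$. By Fatou's lemma the total measure has positive lower limit. But (7) and (c) show that it tends to zero.

*Step 7: the representation.* We are left with (a). By (7), $\operatorname{st}M\ne0$ almost everywhere on $A\times B_0$. Put $\bar u=\mathbf E[1_A\operatorname{st}\tilde u\mid\operatorname{st}]$ and $\bar v=\mathbf E[1_{B_0}\operatorname{st}\tilde v\mid\operatorname{st}]$. Almost everywhere, $\langle\bar u,\bar v\rangle$ has the sign of $f$ where $\alpha_A\alpha_{B_0}>0$, and is zero elsewhere. Define

$$u(s,t)=\int\bar u(s,z_1,z_2,t+c_1z_1)\,dz_1,\qquad v(y,a,b)=\int\bar v(y,a,c_1,c_2,b-c_2z_2)\,dc_2.$$

Every pair contributing to $\langle u,v\rangle$ has $\ell=t-as-b-F(s,y)$. So (5) holds almost everywhere that $\gamma_A(t)$ and $\gamma_{B_0}(b+as+F)$ are positive.

Fix a typical $(z_2,c_1)$ for which the flags satisfying these two conditions have positive measure. The first function then depends only on $(s,t)$, and the second only on $(y,a,b)$. By Lemma 6 they are continuous in $t$ and $b$ respectively, and $u$ is continuous in $t$. Choosing rational balls gives the required window. ∎

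### 4.3 Smoothness and rationality

We next improve regularity by repeated integration, a familiar method for functional equations (see Járai [10]).

**Lemma 8.** *Let $P(s,t)$ and $Q(y,a,b)$ be measurable orthogonal projections of $\mathbf R^d$, with $PQ=0$ on almost every flag of a window. For each $k$ there is a subwindow with projections $P'\ge P$ and $Q'\ge Q$, almost everywhere, such that $P'Q'=0$ on almost every flag. Moreover, $P'$ is $C^k$ in $t$, and for fixed $y$ the map $Q'$ is locally the restriction of a $C^k$ function of $(a,b)$.*

**Proof.** Suppose that $Q$ is in $H^\sigma_{\rm loc}$ as a function of $b$; initially $\sigma=0$. Choose a smooth cutoff $\chi(b)\ge0$ that is positive on a subwindow. Choose a positive weight $\varpi(y,a)$ with $\varpi\chi Q\in L^2(H^\sigma)$. Put

$$R(s,t)=\int_\Lambda(\varpi\chi Q)(y,a,t-as-F(s,y))\,dy\,da.$$

Apply Lemma 6 for each $y$, noting that translation preserves Sobolev norms. It shows that $R(s,\cdot)\in H^{\sigma+q/2}$ for almost every $s$.

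We have $RP=0$ almost everywhere. Since the integrand is positive semidefinite, $Q$ annihilates $\ker R$ on almost every flag with $\chi>0$. Pass to a subwindow where $\chi>0$ and $R$ has constant rank, and replace $P$ by the projection onto $\ker R$. This is locally a smooth function of $R$, namely its spectral projection near zero. It therefore belongs to $H^{\sigma+q/2}_{\rm loc}$.

Now exchange the two sides and repeat until $P'$ is $C^k$. In one final step, choose $\varpi(s)$ so that the $C^k$ norms of $\varpi\chi P'$ are bounded. Then $\int(\varpi\chi P')(s,as+b+F(s,y))\,ds$ is $C^k$ in $(a,b)$, and its spectral projection near zero gives $Q'$ and its local extensions. ∎

We shall use the fact that a $C^k$ function vanishing on a measurable set has zero derivatives, up to order $k$, at every density point of that set.

**Lemma 9.** *Let $V(a,b)$ be a nowhere zero matrix function with $d$ rows on an open box $O\times I\subseteq\mathbf R^2\times\mathbf R$, of class $C^k$ with $k$ sufficiently large in terms of $d$. Let $\Lambda\subseteq O$ and $S_1\subseteq\mathbf R^2$ have positive measure. Suppose that $u$ is measurable and*

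$$u(s,a\cdot s+b)^TV(a,b)=0$$

*almost everywhere on $S_1\times\Lambda\times I$. Then there are $a_0\in\Lambda$, an open interval $I_0\subseteq I$ and a polynomial matrix $W(s,b)$ such that, almost everywhere on $S_1\times I_0$,*

$$u(s,a_0\cdot s+b)^TW(s,b)=0,\qquad\operatorname{range}V(a_0,b)\subseteq\operatorname{range}W(s,b).\tag{13}$$

**Proof.** Replace $\Lambda$ by a compact subset whose nonempty relatively open subsets have positive measure. Put $D_i=\partial_{a_i}-s_i\partial_b$. Let $r_j(a,b)$ be the rank over $\mathbf R(s)$ of the columns of the matrices $D^\alpha V$, $|\alpha|\le j$. By semicontinuity, we may shrink $\Lambda$ and $I$ to make $r_0,\dots,r_d$ constant. Then $r_j=r_{j+1}$ for some $j<d$.

Shrinking again, choose a matrix $E$ of $r_j$ independent columns of order at most $j$, with a square submatrix $E_0$ invertible over $\mathbf R(s)$. The entries of $\Psi=EE_0^{-1}$ are rational in $s$, of degree at most $D=d^2$. For $a\in\Lambda$, the columns of $D_iE$ lie in the span of those of $E$, and so $D_i\Psi=0$. Thus

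$$\psi(s,t;a)=\Psi(s,a,t-a\cdot s)$$

satisfies $\partial_a\psi=0$ on $\Lambda$. Fix a density point $a_0\in\Lambda$. Then $\psi(s,t;a)-\psi(s,t;a_0)$, together with the derivatives used below, vanishes to as high an order as we require at $a=a_0$.

We apply Kronecker's criterion to each entry. For a function of one variable with Taylor coefficients $\nu_i$, put $\mathcal H_j=\det(\nu_{i+i'+1})_{0\le i,i'\le j}$. A rational function of degree at most $D$ has $\mathcal H_D=0$.

Along a line of direction $(\sigma,a\cdot\sigma)$, the function $\psi(\cdot,\cdot;a)$ is rational of degree at most $D$. The corresponding determinant for $\psi(\cdot,\cdot;a_0)$ therefore vanishes to high order at $a=a_0$. It is a polynomial in $a$ of degree at most $(D+1)^2$, so it vanishes identically. By continuity it vanishes in the $t$ direction too. Hence each entry of $\Psi(s,a_0,b)$ satisfies $\mathcal H_D=0$ as a function of $b$.

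Take the least $j$ for which $\mathcal H_j$ vanishes on an open box, and shrink the box so that $\mathcal H_{j-1}\ne0$, where $\mathcal H_{-1}=1$. The equation $\mathcal H_j=0$ is then a regular differential equation of order $2j+1$. By uniqueness, the entry equals its $[j/j]$ Padé approximant. It is therefore rational in $b$ of degree at most $D$. Interpolation over $\mathbf R(s)$ at $2D+1$ fixed values of $b$ shows that it is jointly rational on the box. Since it is rational in $s$, the same formula holds for almost all $s$.

Treat the entries in turn, and clear denominators to obtain $W$. The inclusion in (13) follows from the choice of $E$. Finally, differentiate the hypothesis in $a$ at $a_0$, keeping $s$ and $t=a\cdot s+b$ fixed. This gives $u^TD^\alpha V=0$, and hence $u^TW=0$. ∎

### 4.4 Algebraic consequences

**Proposition 10.** *If a family of type I is $d$-representable, there is a set $Y_0\subseteq Y$ of positive outer measure such that any $d+4$ of the functions $F(\cdot,y)$, $y\in Y_0$, satisfy a nonzero polynomial relation on a non-null subset of $S$.*

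**Proof.** Take $u,v$ from Proposition 7. Since $u$ is continuous in $t$ and the sign changes at a flag, $\langle u,v\rangle=0$ on almost every flag. Apply Lemma 8 to the projections onto $u$ and $v$. Shrink the window so that $a\cdot s+F(s,y)+T'\subseteq T$ throughout it.

For a non-null set of $y$, apply Lemma 9 to $u(s,t+F(s,y))$ and a local extension of $Q'$. Before doing so, discard the null set of $a$ for which (5) or $Q'v=v$ fails on a non-null set. We obtain $a_0,I_0,W$, depending on $y$.

For almost every $(s,t)$ with $s\in S_1$ and $t-a_0\cdot s-F(s,y)\in I_0$, the polynomial vector

$$Z\longmapsto u(s,t)^TW(s,t-a_0\cdot s-Z)\tag{14}$$

vanishes at $Z=F(s,y)$. It is not identically zero: for almost every $b\in I_0$, the range of $W(s,b)$ contains $v(y,a_0,b)$, which is not orthogonal to $u(s,t)$.

The set of these $(s,t)$ contains, up to a null set, a non-null intersection of $S_1\times T$ with a rational box. One box serves for all $y$ in a set $Y_0$ of positive outer measure.

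Given finitely many $y\in Y_0$, the relations (14) leave only finitely many possibilities for the values $F(s,y)$ once $(s,t,u)$ is specified. These values therefore lie in a semialgebraic set of dimension at most $d+3$. For $d+4$ values, such a set is contained in an algebraic hypersurface. ∎

**Proposition 11.** *If a family of type II is $d$-representable, there are $r<d$, measurable vector functions $u_0(s),\dots,u_r(s),v(y)$, and a non-null set $\Omega\subseteq S\times Y$ on which the polynomial*

$$R(Z;s,y)=\sum_{j=0}^r\langle u_j(s),v(y)\rangle Z^j$$

*is nonzero and has $\kappa(s,y)$ as its only real root of odd multiplicity.*

**Proof.** Take $u,v$ from Proposition 7, decreasing $d$ if necessary. Consider factorizations $u=Eg$ on subwindows, where $E(s,t)$ is a measurable $d\times k$ matrix of rank $k$ that is $C^{k(d+1)}$ in $t$. The identity matrix gives one. Choose one with $k$ least, and note that $g$ is continuous in $t$.

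Let $J_j(s,t)$ be spanned by the columns of $\partial_t^\alpha E$, $|\alpha|\le j$, and put $J_{-1}=0$. Shrink the window so that $J_0,\dots,J_d$ have constant dimensions. Then $J_j=J_{j+1}$ for some $j<d$. This space is independent of $t$, and so contains $u(s,t)$ for all $t\in T$. By (5), $v$ cannot be orthogonal to it on a non-null set of flags.

There is consequently a largest $r<d$ such that $v\perp J_{r-1}$ on almost every flag of some subwindow. Pass to that subwindow, and put $u_\alpha=(\partial_t^\alpha E)g$ for $|\alpha|=r$. We claim that some $\langle u_\alpha,v\rangle$ is nonzero on a non-null set of flags.

Otherwise Lemma 8 gives, on a subwindow, a sufficiently smooth projection $P'$ fixing every $u_\alpha$ and annihilating $v$ on almost every flag. Then $g$ lies in

$$\bigcap_{|\alpha|=r}\ker\big((I-P')\partial_t^\alpha E\big).$$

On a further subwindow this space has a basis of class $C^{k(d+1)-r}$. If it were a proper subspace of $\mathbf R^k$, we would obtain a factorization with smaller $k$. It is therefore all of $\mathbf R^k$. Hence $v\perp J_r$ on almost every flag, contrary to the choice of $r$. This proves the claim.

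At almost every flag, Taylor's theorem for $E$ and the continuity of $g$ give

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-r}\langle u(s,t+\varepsilon\ell),v\rangle=\sum_{|\alpha|=r}\langle u_\alpha,v\rangle\frac{\ell^\alpha}{\alpha!}.$$

By (5), the product of this form with $\ell_1-\kappa\ell_2$ is nonnegative. Use Fubini's theorem to fix $(a,b)$ so that the form is nonzero for a non-null set of $(s,y)$. Then $t=as+b$ depends only on $s$, and $v$ only on $y$. Setting $\ell=(Z,1)$ gives the result. ∎

## 5. Radial basis function networks

We now find the model families inside $\mathcal R(\phi,n,p)$. Assume that $h$ is nonconstant. It is enough to treat $n=4m+3$, since inputs and centers may be confined to a subspace.

Place the input at $x_\varepsilon=(s,\varepsilon z_1,\varepsilon z_2,\varepsilon t)$, and let $\ell^0$ denote (4) with $F=0$. For $y\notin\overline S$, consider the center and direction

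$$\xi=(y,0,0,\varepsilon(ay+b)),\qquad \nu_i=(-\varepsilon a_i,-c_{1,i},-c_{2,i},\mathbf e_i),$$

where the subscript $i$ selects a row and $\mathbf e_i$ is a coordinate vector. Then $\nu_i\cdot(x_\varepsilon-\xi)=\varepsilon\ell_i^0$. Take the difference quotient of two units with centers near $\xi$, separated in direction $\nu_i$. Rescaling and letting $\varepsilon\to0$, we obtain

$$\ell_i^0\,h'(\|s-y\|^2).\tag{15}$$

Each term (15) thus costs two centers. On finite sets, the nonzero signs of a limit are attained before the limit. A model family obtained in this way from $p$ centers is therefore $d$-representable whenever $\operatorname{dc}(\mathcal R(\phi,n,p))\le d$.

We always take $S$ small and fix $y_0\notin\overline S$ so that $\kappa_0(s)=h'(\|s-y_0\|^2)$ has no zero on $\overline S$. Dividing by $|\kappa_0|$ does not affect signs.

### 5.1 Transcendental basis functions

**Theorem 12.** *If $\operatorname{dc}(\mathcal R(\phi,7,3))$ is finite, then $h$ is algebraic.*

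**Proof.** Take $m=1$. Let $Y$ be a ball of pairs $y=(y',y'')\in\mathbf R^2\times\mathbf R$ on whose closure $y''>\|y'\|^2/4$, and put

$$H_y(s)=h(\|s\|^2+y'\cdot s+y'').$$

This is the limit of one unit. Its center has $s$-coordinate $-y'/2$, and $z_1$-coordinate of length $(y''-\|y'\|^2/4)^{1/2}$. Together with (15) at $y_0$, it gives the family of type I with $F=H_y/\kappa_0$.

By Proposition 10 and analyticity, the functions $H_y$, $y\in Y_0$, generate a field of finite transcendence degree over $\mathbf R$. Choose a transcendence basis $H_1,\dots,H_N$ among them.

For some $k$, the monomials of degree at most $k$ in $H_1,\dots,H_N,H_y$ are linearly dependent for a non-null set of $y$. Their Gram determinant is analytic in $y$, so they are dependent throughout $Y$. On a smaller open set we can choose a nonzero analytic vector $V(y)$ of coefficients of a dependence.

Let $U(s,Z)$ be the vector of monomials, with an indeterminate $Z$ in place of $H_y$. Apply Lemma 9 with $(a,b)=y$ and $u(s,t)=U(s,h(\|s\|^2+t))$. For a typical fixed $s$, the polynomial vector

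$$U(s,Z)^TW(s,b)$$

vanishes at $Z=h(\|s\|^2+a_0\cdot s+b)$ for $b\in I_0$. It is a nonzero polynomial in $(b,Z)$. Indeed, the range of $W$ contains $V(a_0,b)$, and $U(s,Z)^TV(a_0,b)\not\equiv0$ by the algebraic independence of $H_1,\dots,H_N$.

Thus $h$ satisfies a polynomial equation on an interval, and hence on $(0,\infty)$. ∎

### 5.2 Algebraic basis functions

The remaining obstruction is that a polynomial vanishes to the same order at conjugate roots. Arguing from the parity of a multiplicity goes back to Minsky and Papert [15].

**Theorem 13.** *Let $h$ be nonconstant and algebraic of degree $e$, let $k\ge1$, and suppose that $d=\operatorname{dc}(\mathcal R(\phi,11,2k+2))$ is finite. Then $d>e^k$, and $h$ has one real branch.*

**Proof.** First, $\mathbf R(\zeta,h')=\mathbf R(\zeta,h)$. The left field is contained in the right, and the normalized trace of $h$ down to it has derivative $h'$, so differs from $h$ by a real constant. Thus the minimal polynomial $\Gamma_1$ of $h'$ has degree $e$. It is irreducible over $\mathbf C(\zeta)$, since otherwise two distinct conjugate factors would both vanish on the real graph of $h'$.

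Take $m=2$ and $y=(\lambda_i,y_i)_{i=1}^k$. By (15), $2k+2$ centers give the family of type II with

$$\kappa(s,y)=\sum_{i=1}^k\lambda_i\kappa_i(s)/\kappa_0(s),\qquad\kappa_i(s)=h'(\|s-y_i\|^2).$$

We may choose $S$ and $Y$ so that the squared distances $\|s-y_i\|^2$, $i\ge1$, lie in any prescribed open interval $J\subset(0,\infty)$. Apply Proposition 11.

Let $\mathcal N$ be the field of real meromorphic functions on $S$ that are algebraic over $\mathbf R(s)$. Consider the $s$ for which the section $\Omega_s$ is non-null. Among non-null sets $S_1$ of such $s$, choose one minimizing the $\mathcal N$-dimension of the span of the coordinates of $u_0,\dots,u_r$. Let $g_1,\dots,g_l$ be a basis of this span. By minimality, every nontrivial $\mathcal N$-linear combination of the $g_i$ is nonzero almost everywhere on $S_1$.

The coefficients expressing the $u_j$ in this basis lie, along with $\kappa_0$, in one finite extension $L\subset\mathcal N$ of $\mathbf R(s)$. This field does not depend on $y$. For each $y$ we have

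$$R(Z;s,y)=\sum_i g_i(s)R_i(Z),\qquad R_i\in L[Z],\quad\deg R_i<d.$$

For any $\kappa'\in\mathcal N$, the multiplicity of $\kappa'(s)$ in $R$ is almost everywhere the least of its multiplicities in the $R_i$. Hence, for a non-null set of $y$:

- (i) $\kappa$ has degree less than $d$ over $L$;
- (ii) $\kappa$ has no other $L$-conjugate in $\mathcal N$, since that would be a second real root of odd multiplicity.

We next show that $[L(\kappa_1,\dots,\kappa_k):L]=e^k$ for almost all choices of centers. The identity

$$\|s\|^2=(s_1+\mathrm is_2)(s_1-\mathrm is_2)+s_3^2$$

shows, after translation, that $\mathbf C(s)$ is purely transcendental over $\mathbf C(\|s-y_i\|^2)$. So $\Gamma_1(\|s-y_i\|^2,Z)$ is irreducible over $\mathbf C(s)$. In $\mathbf C^3$, its splitting field $K_i$ ramifies only along finitely many complex spheres centered at $y_i$.

Any given finite extension $L'$ of $\mathbf C(s)$ ramifies along finitely many hypersurfaces. For all but finitely many $y_i$, therefore, $K_i\cap L'$ is unramified along every hypersurface of $\mathbf C^3$. Such an extension is trivial, by purity of the branch locus and simple connectedness. Since $K_i$ is Galois, it is linearly disjoint from $L'$. Adjoining the $\kappa_i$ successively proves the degree formula.

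For almost all weights, $\kappa$ is a primitive element of this extension. Thus (i) gives $d>e^k$.

Finally, suppose that $h$ does not have one real branch. Then $\Gamma$ has another real analytic root $\hat h$ on some interval $J$. Since $h$ is a rational function of $\zeta$ and $h'$, the derivative $\hat h'$ is a root of $\Gamma_1$ different from $h'$. Run the argument with this $J$ and $k=1$. The function $\lambda_1\hat h'(\|s-y_1\|^2)/\kappa_0$ is then another $L$-conjugate of $\kappa$ in $\mathcal N$, contradicting (ii). ∎

### 5.3 Completion of the classification

**Proof of Theorem 4.** If $h$ is a polynomial, every network is a PDF of order at most $2\deg h$. The other upper bounds follow from Proposition 5, since polynomials of degree at most $D$ form a space of dimension $\binom{n+D}{n}$.

If $h$ is rational and not a polynomial, units with distinct centers have poles on distinct complex spheres and are linearly independent. Lemma 2 then gives $d(p)\ge p$.

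Theorem 13, with $k=\lfloor p/2\rfloor-1$, gives the lower bound in part 3. Theorems 12 and 13 give part 4 and the final assertion. ∎

## 6. Conclusion

For analytic radial functions in dimension at least 11, we have determined exactly when four or more variable centers can be replaced by fixed basis functions. Whenever any fixed basis functions will do, monomials will do. The reduction to PDFs used in [3] for even powers thus extends to algebraic functions with one real branch, and no other linearly weighted network extends it further. It gives a bound polynomial in the number of centers only when $\phi$ is a rational function of $r^2$.

Three questions remain. We have not determined the least input dimension in which the classification holds; the number 11 comes from using Lemma 6 on three separate groups of coordinates. The exponents in parts 2 and 3 of Theorem 4 do not match. Finally, Proposition 7 is not effective, and so gives no estimate of how many inputs are needed to defeat a given number of fixed basis functions.
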